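# A Short Proof of the Coding Theorem for the Hsieh–Yeh Diffusion-Based Molecular Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molecules released in sequence into a fluid may arrive out of order. Hsieh and Yeh modeled this by a random permutation followed by a noisy receiver. Their main theorem states that six notions of capacity coincide for this channel and that the channel and source/channel coding theorems hold. We give a short, self-contained proof for their model: finite alphabets, a time-invariant permutation induced by independent release gaps and transit times, their two locality conditions, and a stationary receiver with asymptotically decreasing input memory and anticipation whose output law is ergodic for each input. The proof needs only continuity of cylinder probabilities and a zero-one law. The codes then come from hashing and greedy selection. No $\bar d$-distance and no earlier channel coding theorem is used.

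**Index Terms.** Molecular communication, permutation channel, channel capacity, continuous channel, zero-one law.

## I. Introduction

In molecular communication, a message travels from transmitter to receiver on molecules. When the molecules diffuse through a fluid, one may overtake any number of its predecessors, so the channel has both memory and anticipation. The memoryless coding theorem therefore does not apply. See [2] for a survey of the models in use, and [3] for a treatment of timing channels through asymptotically independent channel uses.

Hsieh and Yeh [1] proposed a general finite-alphabet model in which the arrival order permutes the input before it enters a receiver channel. Their main result, Theorem 6 of [1], identifies the maximal mutual information rate with the maximal reliable code rate. They argue that the permutation channel has asymptotically decreasing input memory and anticipation (ADIMA), that this property survives cascading, and that the channel is strongly mixing. They then pass to $\bar d$-continuity and quote the coding theorems of Gray and Ornstein [4]. We know of no other proof of their theorem.

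The quoted theory has a long history. After Shannon, McMillan and Feinstein, Khinchin [5] treated channels with finite memory. Adler [6] studied ergodicity for channels with infinite memory, Pfaffelhuber [7] introduced asymptotically decreasing memory, and Gray and Ornstein replaced the variational distance by the $\bar d$-distance. The work closest to ours is that of Kieffer [8]. He proved source/channel block coding theorems when the input-output law depends weakly continuously on the source, and the insight that so little continuity suffices is his.

In this paper we prove all three parts of the theorem of Hsieh and Yeh directly, for their model as stated in Section IV. This includes time invariance, which they use tacitly, and their definition of an ergodic receiver. The idea is as follows. By a zero-one law, a block of $k$ input symbols can usually be recovered from the output and a label of about $kH(X|Y)$ bits. We take long codewords that all have the same sequence of labels, so the labels need not be sent. We also keep the codewords far enough apart that a few misread blocks do no harm. Only the *expected number* of misread blocks then matters, and continuity on windows of the fixed length $k$ controls it.

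The ingredients are classical. Random labels are due to Slepian and Wolf [9] and Cover [10]. Fixing the label is a known way to obtain a channel code; see Muramatsu and Miyake [11]. The greedy selection is Gilbert's [12], and the two-level decoding is Forney's [13]. Ye, Bergh and Datta [14] likewise use an outer code to absorb deviations from a memoryless channel. Our contribution is to combine these ideas with a zero-one law for separate shifts of input and output, which is easy to verify for the molecular channel.

Section II fixes notation and lists the classical facts we quote. Section III develops the coding tools. Section IV states the model and proves the theorem, and Section V concludes.

## II. Preliminaries

### A. Sources

All alphabets are finite and logarithms are to base 2. The space $A^{\mathbb Z}$ carries the product topology, its Borel field, and the shift $(Tx)_j=x_{j+1}$. We write $x^n=(x_0,\dots,x_{n-1})$, and $[w]=\{x:x^n=w\}$ for $w\in A^n$.

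A *source* is a probability measure $\mu$ on $A^{\mathbb Z}$. It is *stationary* if it is $T$-invariant, and *block stationary* if it is $T^n$-invariant for some $n$. A measure, stationary or not, is *ergodic* if it gives probability 0 or 1 to each event $F$ with $TF=F$.

### B. Channels

A *channel* $[A,\nu,B]$ is a measurable family of probability measures $\nu_x$ on $B^{\mathbb Z}$, indexed by $x\in A^{\mathbb Z}$. It is *stationary* if $\nu_{Tx}(TF)=\nu_x(F)$. As in [1, Section II.B], it is *ergodic* if every $\nu_x$ is ergodic. A source $\mu$ produces an input-output pair $(X,Y)$, whose law is denoted by $\mu\nu$.

The *cascade* of $\sigma$ and $\eta$ is $\nu_x(F)=\int\eta_z(F)\,d\sigma_x(z)$. It is stationary if $\sigma$ and $\eta$ are.

An ADIMA channel has the following property, which is all we take from its definition. For each $\epsilon>0$ there is an $m$ such that $|\nu_x(F)-\nu_{x'}(F)|\le\epsilon$ whenever $F$ depends only on the output in an interval $[a,b]$ and $x,x'$ agree on $[a-m,b+m]$.

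### C. Information-Theoretic and Coding-Theoretic Quantities

Let $\nu$ be stationary. Applied to a process or its law, $H$ denotes the entropy rate. Put
$$H(X|Y)=\lim_{\ell\to\infty}\tfrac1\ell H(X^\ell|Y^\ell),\qquad I(\mu\nu)=I(X;Y)=H(X)-H(X|Y).$$
For a stationary pair the limit is also the infimum, by subadditivity.

An $(M,n,\lambda)$ *code* consists of $M$ distinct words $w\in A^n$ and disjoint sets $\Gamma_w\subset B^n$ such that
$$\nu_x\{y:y^n\notin\Gamma_w\}\le\lambda\quad\text{for every codeword }w\text{ and every }x\in[w].$$

A stationary ergodic source on an alphabet $G$ is *admissible* if there are encoders $G^n\to A^n$, applied to consecutive blocks, and decoders $B^n\to G^n$ whose block error probability tends to 0 as $n\to\infty$.

The six capacities are the following.

- $C$, $C_s$ and $C_e$ are the suprema of $I(\mu\nu)$ over block stationary, stationary, and stationary ergodic sources, respectively.
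- $C_{cb}$ is the supremum of the rates $R$ for which there are $(\lceil2^{nR}\rceil,n,\lambda_n)$ codes with $\lambda_n\to0$.
- $C_{scb}$ is the supremum of the entropy rates of admissible sources.
- $C^*=\lim_{\lambda\downarrow0}C^*(\lambda)$, where $C^*(\lambda)=\sup_\mu\sup\{r:\mu\nu(i\le r)<\lambda\}$. Here $\mu$ ranges over block stationary sources, and $i$ is the limit of
$$i_n=\frac1n\log\frac{P(X^n,Y^n)}{P(X^n)P(Y^n)}.$$

Besides elementary properties of entropy, we quote the following facts, all found in [15]. Part c) is needed only for $C^*$, whose definition presupposes it.

**Theorem 1 (Classical Facts).**

*a) (Birkhoff) The time averages of an integrable function under a probability-preserving map converge almost surely to a limit with the same mean. The limit is constant if the map is ergodic.*

*b) (Shannon–McMillan) For a stationary ergodic source, $-\frac1n\log\mu([X^n])\to H(\mu)$ in probability.*

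*c) For a block stationary pair, $i_n$ converges in $L^1$ to a function $i\ge0$ with mean $I(X;Y)$.*

*d) (Fano) If $U$ takes at most $M$ values and can be guessed from $V$ with error probability at most $\lambda\le\frac12$, then $H(U|V)\le h_2(\lambda)+\lambda\log M$, where $h_2$ is the binary entropy.*

## III. Continuous Channels and the Zero-One Law

### A. Continuous Channels

**Definition 1.** A channel is *continuous* if $x\mapsto\nu_x(F)$ is continuous for every cylinder $F$.

ADIMA channels are continuous. Every continuous function $f$ of the output is a uniform limit of functions of finitely many coordinates, so $\int f\,d\nu_x$ is continuous in $x$ when $\nu$ is continuous. Hence *a cascade of continuous channels is continuous*.

The next equality is well known for all stationary channels (see [4]). With continuity, the classical independent-block construction proves it quickly.

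**Theorem 2 (Ergodic Sources Suffice).** *For a stationary continuous channel, $C=C_s=C_e$.*

*Proof.* Shifting a block stationary process by a bounded random amount changes the entropy of its first $N$ symbols by $O(1)$, and so preserves its entropy rate. Given a $T^n$-invariant source, shift $(X,Y)$ by an independent amount uniform on $\{0,\dots,n-1\}$. The result is the input-output pair of a stationary source. Thus $C=C_s$.

Now let $\mu$ be stationary, with pair $(X,Y)$. Form $\mu_k$ by concatenating independent copies of $X^k$ and shifting by a uniform amount in $\{0,\dots,k-1\}$. This source is stationary. It is ergodic because the independent blocks are ergodic under $T^k$ and the shift does not affect invariant events. Moreover, $H(\mu_k)=H(X^k)/k\ge H(\mu)$.

A fixed window lies inside one block with probability tending to 1, so $\mu_k\to\mu$ weakly. By continuity of the channel, $\mu_k\nu\to\mu\nu$ on cylinders. Since the conditional entropy rate is an infimum, for every $\ell$ we get
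$$C_e\ge\liminf_k I(\mu_k\nu)\ge H(\mu)-\tfrac1\ell H(X^\ell|Y^\ell).$$
Letting $\ell\to\infty$ gives $C_e\ge C_s$. The reverse inequality is trivial. ∎

### B. The Zero-One Law

**Definition 2.** An event $E\subset A^{\mathbb Z}\times B^{\mathbb Z}$ is *doubly invariant* if it is invariant under each of $(x,y)\mapsto(Tx,y)$ and $(x,y)\mapsto(x,Ty)$. A stationary channel *obeys the zero-one law* if $\mu\nu(E)\in\{0,1\}$ for every such $E$ and every stationary ergodic $\mu$.

**Theorem 3 (Recovery from a Label).** *Let $\nu$ be stationary and obey the zero-one law. Let $\mu$ be stationary and ergodic, put $h=H(X|Y)$, and let $\epsilon,\delta>0$. For arbitrarily large $k$ there are a set $V$ of at most $2^{k(h+2\epsilon)}$ labels and maps $\phi:A^k\to V$ and $\psi:V\times B^k\to A^k$ such that*
$$P\big(\psi(\phi(X^k),Y^k)\ne X^k\big)<\delta.$$

*Proof.* Choose $\ell$ with $H(X^\ell|Y^\ell)<\ell(h+\epsilon)$. Let $q(\cdot|b)$ be the law of $X^\ell$ given $Y^\ell=b$, chosen arbitrarily if $b$ has probability 0. Put
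$$q_N(x|y)=\prod_{t=0}^{N-1}q\big((T^{t\ell}x)^\ell\,\big|\,(T^{t\ell}y)^\ell\big).$$
For fixed $y$, this is a probability distribution on the words $x^{N\ell}$. Call $(x,y)$ an *$N$-match* if $q_N(x|y)\ge2^{-N\ell(h+\epsilon)}$.

By Birkhoff's theorem for $T^\ell$, the variables $-\frac1N\log q_N(X|Y)$ converge almost surely to a limit with mean $H(X^\ell|Y^\ell)$. So with positive probability $(X,Y)$ is an $N$-match for all large $N$. The event
$$\{(x,y):\text{for some }j,j'\in\mathbb Z,\ (T^jx,T^{j'}y)\text{ is an }N\text{-match for all large }N\}$$
is doubly invariant, and therefore has probability 1.

For a large even $r$, restricting to $|j|,|j'|\le r/2$ leaves probability above $1-\delta/2$. By stationarity we may use the range $0\le j,j'\le r$ instead. Hence, for all large $N$,
$$P\big((T^jX,T^{j'}Y)\text{ is an }N\text{-match for some }0\le j,j'\le r\big)>1-\delta/2.$$

With $k=N\ell+r$, this last event has the form $X^k\in L(Y^k)$ for certain lists $L(b)\subset A^k$. Each pair $j,j'$ allows at most $2^{k(h+\epsilon)}$ matching words and leaves $r$ symbols free. Thus
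$$|L(b)|\le(r+1)^2|A|^r\,2^{k(h+\epsilon)}.$$

Give the words of $A^k$ independent uniform labels from a set $V$ of size $\lfloor2^{k(h+2\epsilon)}\rfloor$. Let $\psi(v,b)$ be a word of $L(b)$ with label $v$, or any word if there is none. An error requires that $X^k\notin L(Y^k)$, or that another word of this list has the label of $X^k$. Averaged over the labels, the second event has probability at most $\max_b|L(b)|/|V|$, which is below $\delta/2$ for large $N$. So some labeling $\phi$ works. ∎

### C. Coding Theorems

**Theorem 4 (Existence of Codes).** *Let $\nu$ be stationary and continuous and obey the zero-one law. If $R<C$ and $\lambda>0$, then $(\lceil2^{nR}\rceil,n,\lambda)$ codes exist for all large $n$.*

*Proof.* By Theorem 2, choose a stationary ergodic $\mu$ and $\epsilon>0$ with $I(\mu\nu)>R+5\epsilon$. Choose $\alpha>0$ with $2\alpha\log|A|\le\epsilon$, and put $\delta=\alpha\lambda/3$. Fix $k\ge1/\epsilon$, $\phi$ and $\psi$ from Theorem 3. We divide a word of length $n$ into $N=\lfloor n/k\rfloor$ blocks of length $k$ and a remainder.

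The function
$$e(x)=\nu_x\{y:\psi(\phi(x^k),y^k)\ne x^k\}$$
is continuous and has $\mu$-mean below $\delta$. By stationarity,
$$e_N(x)=\frac1N\sum_{t=0}^{N-1}e(T^{tk}x)$$
is the expected fraction of the blocks of $x$ that $\psi$ misreads when given their labels. By Markov's inequality, $\mu(e_N\le2\delta)\ge\frac12$.

By compactness, $e$ is uniformly continuous. So if $x$ and $x'$ agree on $[0,n)$, their terms in $e_N$ differ by at most $\delta/2$, except for a bounded number of terms at the two ends. For large $n$, therefore, $e_N$ varies by at most $\delta$ on each $[w]$, and the set
$$W=\{w\in A^n:\ e_N(x)\le3\delta\text{ for all }x\in[w]\}$$
has probability at least $\frac12$. By the Shannon–McMillan theorem, $|W|\ge2^{n(H(\mu)-\epsilon)}$ for large $n$.

There are at most $2^{n(h+2\epsilon)}$ sequences of $N$ labels. One of them, say $(v_0,\dots,v_{N-1})$, is shared by at least $2^{n(I(\mu\nu)-3\epsilon)}$ words of $W$. Select codewords from these words one at a time. After each choice, discard all words that differ from it in at most $2\alpha N$ blocks. Each choice discards at most
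$$2^N|A|^{2\alpha n}|A|^k\le|A|^k2^{2\epsilon n}$$
words. We obtain at least $|A|^{-k}2^{n(I(\mu\nu)-5\epsilon)}$ codewords, which is at least $2^{nR}$ for large $n$.

The decoder applies $\psi(v_t,\cdot)$ to output block $t$, for each $t$. It then looks for a codeword that differs from the result in at most $\alpha N$ blocks. By construction there is at most one. If $w$ is a codeword and $x\in[w]$, decoding fails only when more than $\alpha N$ blocks are misread. By Markov's inequality, this has probability at most $e_N(x)/\alpha\le\lambda$. ∎

One estimate supplies all the converses. Put $\Delta_K(\lambda)=2h_2(\lambda)+2\lambda\log K$, which tends to 0 with $\lambda$.

**Theorem 5 (Converse Estimate).** *Let $\nu$ be stationary, and let $(U_t)$ be a stationary process on at most $K^n$ letters. Let the input consist of words $c(U_t)\in A^n$ placed on the intervals $[tn,(t+1)n)$. If $U_0$ can be guessed from $Y^n$ with error probability at most $\lambda\le\frac12$, then*
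$$C\ge I(X;Y)\ge H(U)/n-\Delta_K(\lambda).$$

*Proof.* The input is block stationary, which gives the first inequality. Put $\beta=H(U_0|Y^n)$. By Fano's inequality, $2\beta\le n\Delta_K(\lambda)$. Since $X^{nN}$ is a function of $U^N$,
$$I(X^{nN};Y^{nN})\ge H(U^N)-H(U^N|X^{nN})-H(U^N|Y^{nN}).$$
By subadditivity, $H(U^N|Y^{nN})\le N\beta$. Likewise, for each fixed $r$,
$$H(U^N|X^{nN})\le N\,H(U_0|X_{-r},\dots,X_r)+O(1).$$
As $r\to\infty$, the entropy on the right decreases to the entropy of $U_0$ given the whole input. That is at most $\beta$, because $U_0$ and $Y$ are independent given the input. Divide by $nN$, let $N\to\infty$, and then let $r\to\infty$. ∎

## IV. Channels in Diffusion-Based Molecular Communication

We describe the physical setting in Section IV.A and the model in Section IV.B. The theorem is proved in Section IV.C and discussed in Section IV.D.

### A. General Descriptions

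The transmitter releases molecule $j$, which carries the symbol $x_j$, at time $t_j$. After a transit time $D_j\ge0$, the molecule reaches the receiver at time $t_j+D_j$. Ties are broken by index. As in [1, Section IV.A], the positive gaps $t_{j+1}-t_j$ and the transit times $D_j$ are all independent once the input $x$ is fixed. Their laws may depend on $x$.

The arrival order of the molecules in an interval of indices depends only on their transit times and the gaps between them. This gives the one consequence of the setting that we need:

**(I)** *Given $x$, the arrival orders within two disjoint finite intervals are independent.*

### B. Channel Model

A bijection $s$ of $\mathbb Z$ acts on sequences by $(sx)_j=x_{s^{-1}(j)}$. For each input $x$, let $\gamma_x$ be a law of such a bijection, depending measurably on $x$. It is *induced by the arrival times* if, for each finite $J\subset\mathbb Z$, the relative order of $(s(j))_{j\in J}$ is distributed as the arrival order of those molecules [1, Eq. (2)]. The *permutation channel* $\sigma_x$ is the law of $sx$ under $\gamma_x$.

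The model is *time invariant*: if $s$ has law $\gamma_x$, then the bijection $s'(j)=s(j+1)-1$ has law $\gamma_{Tx}$. Hsieh and Yeh consider only stationary channels, and use this property tacitly in the first step of their proof.

For $u\in\mathbb Z^{n+1}$, put
$$p_x(u)=\gamma_x\{s:\ s^{-1}(0)=u_0,\dots,s^{-1}(n)=u_n\}.$$

**Definition 3 (The Diffusion-Based Molecular Channel [1, Definition 1]).** This is the cascade $[A,\nu,B]$ of a time-invariant permutation channel, induced by the arrival times of Section IV.A, with a stationary ergodic ADIMA receiver $[A,\eta,B]$. For each $\epsilon>0$ there must be integers $m'\le m$ such that, for all $n\ge0$ and all $x,x'$ that agree on $[-m,n+m]$:

- **(L1)** $|p_x(u)-p_{x'}(u)|<\epsilon$ for each $u\in[-m',n+m']^{n+1}$;
- **(L2)** the remaining $u\in\mathbb Z^{n+1}$ have total mass below $\epsilon$ under both $p_x$ and $p_{x'}$.

In [1], $\gamma_x$ is treated as a discrete measure. Condition (L1) is written there for the masses $\gamma_x(\{s\})$ of the individual permutations with $s^{-1}([0,n])\subset[-m',n+m']$, and is then applied to windows. We state it for windows so that it also has content when $\gamma_x$ has no atoms. Our proof covers the literal discrete version as well.

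### C. Channel Capacity

**Theorem 6 (The Theorem of Hsieh and Yeh).** *For every channel of Definition 3:*

*a) $C=C_e=C_s=C^*=C_{cb}=C_{scb}$.*

*b) If $R<C$ and $\lambda>0$, then $(\lceil2^{nR}\rceil,n,\lambda)$ codes exist for all large $n$. If $R>C$, there is a $\lambda_{\min}>0$ such that no such code, of any length, has $\lambda<\lambda_{\min}$.*

*c) A stationary ergodic source $\tau$ is admissible if $H(\tau)<C$, and is not admissible if $H(\tau)>C$.*

The proof has five steps, and only the first two involve molecules.

- (i) The channel is stationary and continuous.
- (ii) The channel obeys the zero-one law.
- (iii) Part b) holds, and $C=C_s=C_e=C_{cb}$.
- (iv) Part c) holds, and $C_{scb}=C$.
- (v) $C^*=C$.

*Proof.* **(i):** Since $s'(Tx)=T(sx)$, time invariance makes $\sigma$ stationary. Hence $\nu$ is stationary.

For $x,x'$ as in Definition 3, conditions (L1) and (L2) together give $|p_x(u)-p_{x'}(u)|<\epsilon$ for *every* $u\in\mathbb Z^{n+1}$. So each $p_x(u)$ is continuous in $x$. In the discrete version, the same argument makes each $\gamma_x(\{s\})$ continuous. Then, by dominated convergence,
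$$|p_x(u)-p_{x'}(u)|\le\sum_s\big(\gamma_x(\{s\})-\gamma_{x'}(\{s\})\big)^+\to0\quad\text{as }x'\to x,$$
so $p_x(u)$ is again continuous.

For $w\in A^{n+1}$,
$$\sigma_x([w])=\sum_{u}p_x(u)\,\mathbf 1\{(x_{u_0},\dots,x_{u_n})=w\}.$$
The terms are continuous, and the series converges uniformly by (L2). With stationarity, this shows that $\sigma$ is continuous. So is $\eta$, and therefore so is $\nu$.

**(ii):** Let $\mu$ be stationary and ergodic, and let $E$ be doubly invariant. Put
$$g(x,z)=\eta_z\{y:(x,y)\in E\}.$$
The set in braces is shift invariant and $\eta_z$ is ergodic, so $g$ takes only the values 0 and 1. Double invariance and the stationarity of $\eta$ give
$$g(Tx,z)=g(x,z)=g(x,Tz).\tag{1}$$

Draw $x$ from $\mu$ and then $s$ from $\gamma_x$. The resulting law $P$ is preserved by $\theta(x,s)=(Tx,s')$. The event $Q=\{g(x,sx)=1\}$ satisfies $P(Q)=\mu\nu(E)$, and it is $\theta$-invariant by (1).

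The relative order of the values of $s$ determines each difference $s(j)-s(0)$, by counting the values in between. It therefore determines $sx$ up to a shift, once $x$ is known. By (1), $Q$ is measurable with respect to $x$ and this order. So for each $\epsilon>0$ there is an event $F$, depending only on the symbols and the order within a finite interval, with $P(Q\triangle F)<\epsilon$.

We finish with Adler's averaging argument [6]. Put $f(x)=\gamma_x\{s:(x,s)\in F\}$. For large $t$, property (I) and time invariance give
$$P(F\cap\theta^{-t}F)=\int f(x)f(T^tx)\,d\mu(x).$$
By Birkhoff's theorem and bounded convergence, the averages of these numbers over $t$ tend to $P(F)^2$. Each of them is within $2\epsilon$ of $P(Q\cap\theta^{-t}Q)=P(Q)$. Hence $|P(Q)-P(Q)^2|\le4\epsilon$, and so $P(Q)\in\{0,1\}$.

**(iii):** Theorems 2 and 4 now give $C=C_s=C_e$ and the first half of b). Given an $(M,n,\lambda)$ code with $\lambda\le\frac12$, send independent, uniformly chosen codewords one after another. Since $M\le|A|^n$, Theorem 5 gives
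$$C\ge I(X;Y)\ge\tfrac1n\log M-\Delta_{|A|}(\lambda).\tag{2}$$
If $M\ge2^{nR}$ with $R>C$, then $\Delta_{|A|}(\lambda)\ge R-C$. This bounds $\lambda$ away from 0, independently of $n$. So b) holds, and $C_{cb}=C$.

**(iv):** Let $\tau$ have alphabet $G$, and suppose $H(\tau)<R<C$. There are at most $2^{nR}$ source words of length $n$ with probability at least $2^{-nR}$. By the Shannon–McMillan theorem their total probability tends to 1. Assign them distinct codewords from b), and encode the other words arbitrarily. The error bound of the code holds whatever the neighboring blocks are, so $\tau$ is admissible.

Conversely, let $\tau$ be admissible. Apply Theorem 5 with $U_t$ the $t$-th source block of length $n$, so that $H(U)=nH(\tau)$. We get $C\ge H(\tau)-\Delta_{|G|}(\lambda)$ for arbitrarily small $\lambda$, which proves c). Constant sources are admissible, and i.i.d. sources realize every entropy rate. Hence $C_{scb}=C$.

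**(v):** If $r\ge0$ and $\mu\nu(i\le r)<\lambda$, then $C\ge\mathbb E\,i\ge(1-\lambda)r$, because $i\ge0$. Thus $C^*\le C$.

For the reverse inequality, let $R<C$, $\epsilon>0$ and $0<\lambda\le\frac12$. Take an $(M,n,\lambda)$ code with rate $R'=\frac1n\log M\ge R$, and use the source of step (iii). Each string of $N$ codewords has probability $M^{-N}$, so $i_{nN}\le R'$, and hence $i\le R'$ almost surely. By (2), the nonnegative variable $R'-i$ has mean at most $\Delta_{|A|}(\lambda)$. Markov's inequality gives
$$\mu\nu(i\le R-\epsilon)\le\Delta_{|A|}(\lambda)/\epsilon.$$
The right side can be made arbitrarily small, so $C^*\ge R-\epsilon$. Hence $C^*=C$. ∎

### D. Remarks on Theorem 6

- **Why continuity?** The ADIMA property requires one margin to serve all output events on windows of every length. Estimates made one output word at a time, as in step (ii) and Appendix A of [1], do not by themselves give this uniformity, because the number of words grows with the window. Theorem 4 fixes $k$ before $n$ grows, so the question never arises. We neither use nor reprove the ADIMA, $\bar d$-continuity and mixing assertions of [1].

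- **Why separate shifts?** The arrival order fixes $s$ only up to an additive constant (compare the balance of a permutation in [16]), and Definition 3 allows this constant to be random. For example, suppose molecules never overtake, the receiver is noiseless, and $s$ is the identity or the unit translation with equal probability. For an i.i.d. fair binary input, the invariant event $\{X=Y\}$ has probability $\frac12$. So the pair $(X,Y)$ need not be ergodic. Doubly invariant events ignore the constant, and no normalization of $s$ is needed.

- **Other ergodic receivers.** Step (vi) of the proof in [1] uses ergodicity in a sense different from the one defined there: if $(X,Z)$ is a stationary ergodic pair and $Z$ is fed to the receiver, then $(X,Z,Y)$ is ergodic. Stationary strongly mixing receivers, including all memoryless ones, have this property [6]. Theorem 6 also holds with it in place of the ergodicity in Definition 3. Indeed, we used that hypothesis only to show that $g\in\{0,1\}$, and this is needed only almost surely. Under the new hypothesis, $g(X,Z)$ has mean 0 or 1 for each stationary ergodic pair, so $\{0<g<1\}$ is null for that pair. Every stationary law is a mixture of stationary ergodic laws [15], so the set is null for $(X,sX)$ too. We make no claim for receivers assumed only to make $(Z,Y)$ ergodic.

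## V. Conclusions

The finite-alphabet, time-invariant molecular channel of Hsieh and Yeh is continuous and obeys a zero-one law for doubly invariant events. These two properties let us build capacity-achieving codes by labeling short blocks and choosing long words greedily. Fano's inequality then gives the converses and the equality of the six capacities.
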